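# FACET IDENTIFICATION ON A COARSE GRID : THE PRECISION NEEDED FOR BOUNDED INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Padberg and Rao proved that a bounded integer program is polynomially solvable if and only if violated facets can be identified in polynomial time at every rational point. We ask how many binary places these points need. For deterministic polynomial algorithms that see the polytope only through facet identification, the question is equivalent to approximating the shortest vector of a lattice. With $n$ variables, $O(n\log\log n/\log n)$ places suffice, whatever the bounds and the objective. Moreover, $O(\log n)$ places suffice if and only if shortest vectors can be approximated within a polynomial factor in polynomial time.

It follows that a class of programs with pseudo-polynomial facet identification can be solved in time $2^{O(\sqrt{n\log n})}$ times a polynomial, and is not NP-hard unless NP = coNP. If only calls are counted, a deterministic algorithm restricted to the denominator $q$ needs $2^{\Theta(n/q)}$ of them, up to polynomial factors and a polylogarithmic factor in the exponent.

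## RÉSUMÉ.

Avec quelle précision faut-il savoir identifier les facettes d'un programme en nombres entiers bornés ? Pour les algorithmes déterministes polynomiaux à oracle, cette question équivaut à l'approximation du plus court vecteur d'un réseau. Une identification pseudo-polynomiale permet d'optimiser en temps sous-exponentiel. Nous encadrons aussi le nombre d'appels nécessaires pour un dénominateur donné.

## 0. INTRODUCTION.

Let $P$ be a polytope with vertices in $\{0,\dots,\Delta\}^n$, where $\Delta\ge1$. Let $p$ be an integer vector with entries at most $\bar p$ in absolute value. We study the problem

$$\text{(P1)}\qquad \max\{px \mid x\in P,\ x \text{ integer}\}$$

when $P$ is known through a routine for the following task.

*Facet identification at $y$ : Confirm that $y\in P$, or return a valid inequality that $y$ violates and that defines a facet of $P$ or holds with equality on all of $P$.*

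Answers have length polynomial in $n$ and $\log(\Delta+1)$; see Theorem 1.6 of [23]. If $P$ is empty, any violated inequality of that length may be returned. Logarithms are to base two.

Padberg and Rao [23] showed that the two problems are polynomially equivalent; see also [14], [18]. Their method calls the routine at points with

$$R=O\big(n^3\log(n\Delta)+n\log\bar p\big)$$

binary places, and their equivalence theorem requires the routine to be polynomial in the *logarithm* of the numbers obtained by clearing the fractions of $y$. Are so many places necessary? What remains of the theorem if facets can be identified only at points with small denominators?

The *denominator* of $y$ is the least positive integer $D$ for which $Dy$ is integer. An algorithm *uses the grid $q$* if all its calls are at points of $\frac1q\mathbb Z^n$. It *uses $R$ places* if $q=2^R$. Algorithms are deterministic, and their internal arithmetic is not restricted. Except in Section 3, they receive only $n,\Delta,p$ and must succeed for every $P$ and every correct routine. Our upper bounds use only the validity of the returned inequalities. Our lower bounds hold even if every returned inequality defines a proper facet and the denominators vary from call to call.

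Two cases are classical. At integer points the number of calls is governed by Doignon's number $2^n$; see [10], [6]. At arbitrary points polynomial time suffices, and this case has been refined considerably. Frank and Tardos [11] remove the dependence on $p$, Jiang [17] reduces the number of calls by means of short lattice vectors, and Dadush, Végh and Zambelli [8] obtain exact primal and dual solutions. As far as we know, none of these reductions bounds the number of places independently of $\Delta$. Gleixner and Steffy [13] treat a different restriction, an inexact solver for explicitly given linear programs.

In Section 1 we show that a $\gamma$-approximation of shortest lattice vectors lets one solve (P1) with $2\log\gamma+O(\log n)$ places. In Section 2 we prove the converse: a polynomial algorithm with $R(n)$ places approximates shortest vectors in dimension $m$ within $4\sqrt m\,2^{R(m+1)}$. That proof uses one-dimensional polytopes and large $\Delta$, so we add an average-case version for full-dimensional 0/1 polytopes. Section 3 treats pseudo-polynomial facet identification. In Sections 4 and 5 we ignore running time and show that the number of calls needed on the grid $q$ lies between

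$$n^{-2}\,2^{\Omega(n/q)}-n\qquad\text{and}\qquad O\big(n^4\log(\Delta+1)\big)\,2^{O(n\log^5(2n)/q)} .$$

Thus $\log n\pm O(\log\log n)$ places carry enough information, while working with $O(\log n)$ places in polynomial time is exactly a problem of lattice reduction.

Several ideas are borrowed. Lowering the dimension along a short dual vector is due to Lenstra [19] and is central in [14], [17]. The link between thin polyhedra and lattice problems was recently used by Del Pia [9] for polytopes of Chvátal rank one. The closure step of Section 4 comes from proof complexity [2]. The recursion over fibres in Section 5 is that of Dadush [7], and the passage from a Helly number to a deep query point follows Basu and Oertel [6].

Throughout we use the perturbed objective of [23],

$$c_j=(1+\Delta)^np_j+(1+\Delta)^{n-j}\qquad(j=1,\dots,n).$$

If $P\ne\emptyset$, then $c$ has a unique maximizer $x^*$ over $P$, and this vertex solves (P1).

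## 1. POLYNOMIAL SOLVABILITY ON A COARSE GRID.

The problem $\gamma$-SVP is the following: given a rational positive definite matrix $G$, find a nonzero integer vector $z$ for which $\sqrt{z^TGz}$ is within a factor $\gamma$ of the minimum.

Up to scaling and a factor two, such a norm is $\|Bz\|_2$ for an integer matrix $B$. To find $B$, write $G=L\,\mathrm{diag}(d_i)L^T$, round each $\sqrt{d_i}$ up to a power of two, and clear fractions.

We quote three results.

**Transference** [5]. If all nonzero vectors of the dual of a $k$-dimensional lattice have length at least $\delta$, then the lattice has $k$ linearly independent vectors of length at most $k/\delta$.

**Block reduction** [26], [12], [22]. For every integer $b\ge2$, there is a deterministic algorithm for $\gamma$-SVP in dimensions up to $n$, with $\gamma=b^{O(1+n/b)}$, that runs in time $2^{O(b)}$ times a polynomial.

For a positive definite $k\times k$ matrix $A$ put $\|z\|^2=z^TA^{-1}z$, $\|w\|_*^2=w^TAw$ and $E(A,a)=\{z\mid\|z-a\|\le1\}$.

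**The shallow-cut method** ([14], Theorem 3.3.9 and its proof). Let $K\subset\mathbb R^k$ be a closed convex set within a known radius of the origin, and let $\varepsilon>0$. The method generates rational ellipsoids $E(A,a)\supseteq K$ until one has volume at most $\varepsilon$. To leave the current ellipsoid it needs a vector $g\ne0$ with

$$gz\le ga+\|g\|_*/(k+1)\qquad\text{for all }z\in K. \tag{1.1}$$

The number of ellipsoids and their encoding lengths are bounded by a polynomial in $k$ and the lengths of the radius and of $\varepsilon$, whichever vectors $g$ are supplied. For $k=1$ this is elementary.

Fix a routine for $\gamma$-SVP in dimensions up to $n$, and an integer

$$q\ge 2n^{5/2}\gamma^2. \tag{1.2}$$

**Lemma 1.1. :** *Given a rational ellipsoid $E(A,a)\subset\mathbb R^k$ with $1\le k\le n$, we can find in polynomial time, with at most $k+1$ calls to $\gamma$-SVP, either*

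*(a) a nonzero integer vector $w$ with $\|w\|_*<1/2$, or*

*(b) a point $y\in\frac1q\mathbb Z^k$ with $\|y-a\|\le1/(k+1)$.*

*If the volume of the ellipsoid is less than $q^{-n}$, the outcome is (a).*

*Proof :* Apply the routine to $A$. If it does not give (a), every nonzero integer vector has $\|w\|_*\ge1/(2\gamma)$. Minkowski's theorem then gives $\sqrt{\det A}\ge(2\gamma\sqrt k)^{-k}$. The unit ball has volume at least $(2/\sqrt k)^k$, so the ellipsoid has volume at least $(\gamma k)^{-k}\ge q^{-n}$. This proves the last assertion.

By transference, $\mathbb Z^k$ contains $k$ independent vectors with $\|z\|\le2\gamma k$. We construct independent integer vectors $z_1,\dots,z_k$, understanding orthogonality with respect to $\|\cdot\|$.

Given $z_1,\dots,z_{i-1}$, project $\mathbb Z^k$ orthogonally along their span. One of the $k$ short vectors has a nonzero projection. Hence the routine finds a nonzero projected vector of length at most $2\gamma^2k$. Lift it to $z_i\in\mathbb Z^k$, and reduce its Gram–Schmidt coefficients to at most $1/2$ in absolute value. Then $\|z_i\|\le2\gamma^2k^{3/2}$, so all data keep polynomial length.

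Nearest-plane rounding [4] with $z_1,\dots,z_k$ gives an integer vector $z$ with $\|z-qa\|\le\gamma^2k^{3/2}$. By (1.2), $y=z/q$ satisfies (b). ∎

The algorithm maintains an injective map $\phi(z)=x^0+Xz$ on $\mathbb R^k$, with integer data, and a number $\rho$. If $P\neq\emptyset$, they satisfy

$$x^*=\phi(z^*)\quad\text{for an integer }z^*\text{ with }\|z^*\|_\infty\le\rho. \tag{1.3}$$

**Step 0 :** (Start) Let $k=n$ and $\rho=\Delta$, and let $\phi$ be the identity.

**Step 1 :** (New phase) If $k=0$, put $\bar x=x^0$ and go to Step 5. Otherwise start the shallow-cut method with radius $k\rho$ and $\varepsilon=q^{-n}/2$.

**Step 2 :** (Rounding) Apply Lemma 1.1 to the current ellipsoid. In case (a) go to Step 4.

**Step 3 :** (Cut) Call facet identification at $\phi(y)$. Put $g=fX$ if it returns $fx\le f_0$, and $g=-cX$ if it accepts. If $g=0$, put $\bar x=\phi(y)$ and go to Step 5. Otherwise cut with $g$ and go to Step 2.

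**Step 4 :** (Restriction) Let $\delta$ be the integer nearest to $wa$. If $wz=\delta$ has no integer solution, report that $P$ is empty and stop. Otherwise parametrize the integer solutions by $z'\in\mathbb Z^{k-1}$ as in the proof below, and substitute into $\phi$. Replace $\rho$ by $2^k(\rho+1)$ and $k$ by $k-1$, and go to Step 1.

**Step 5 :** (Check) Call facet identification at $\bar x$. Output $\bar x$ if it is accepted, and otherwise report that $P$ is empty.

**Theorem 1.2. :** *Under (1.2), this algorithm solves (P1) and uses the grid $q$. Apart from its calls to the two routines, it runs in time polynomial in $n$, $\log(\Delta+1)$, $\log\bar p$ and $\log q$.*

*Proof :* Every call is at a point of $\frac1q\mathbb Z^n$. If $P$ is empty, no point is ever output. Suppose that $P\ne\emptyset$ and that (1.3) holds at the start of a phase, and take $K=\{z^*\}$.

In Step 3 we have either $fx^*\le f_0<f\phi(y)$, or $\phi(y)\in P$ and $cx^*\ge c\phi(y)$. In both cases $gz^*\le gy$, which together with (b) gives (1.1). If $g=0$, the first case is impossible, and the second gives $\phi(y)=x^*$ by uniqueness.

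In Step 4 we have $|wz^*-wa|\le\|w\|_*<1/2$, so $wz^*=\delta$. If $k=1$, this determines $z^*$. Otherwise assume without loss of generality that $w_k\ne0$. Deleting the last coordinate maps the integer solutions of $wz=\delta$ bijectively onto a coset of a full-rank sublattice of $\mathbb Z^{k-1}$. The Hermite normal form writes this coset as $\{u+Uz'\}$, where $U$ is lower triangular, $0\le U_{ij}<U_{ii}$ for $j<i$, and $0\le u_i<U_{ii}$. Therefore

$$|z'_i|\le|z_i|+1+\sum_{j<i}|z_j'| .$$

By induction, the vector representing $z^*$ has $|z_i'|\le2^{i-1}(\rho+1)$. So (1.3) is preserved and the output is $x^*$.

By the last assertion of Lemma 1.1, each phase ends at the latest when the volume has fallen to $\varepsilon$. Throughout, $\log\rho=O(n^2+\log\Delta)$. Hence a single polynomial bounds, in all phases, the number and length of the ellipsoids and the lengths of $w,\delta,u,U$. The map $\phi$ is a composition of at most $n$ maps of this length, so it also has polynomial length. ∎

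Block reduction with $b=\lceil\log 2n\rceil+1$ runs in polynomial time and gives the following.

**Corollary 1.3. :** *(P1) can be solved in polynomial time by facet identification at points with $O(n\log\log n/\log n)$ binary places, independently of $\Delta$ and $p$.*

## 2. THE NECESSITY OF LATTICE REDUCTION.

Let $B$ be a nonsingular integer $m\times m$ matrix. Let $z^*$ minimize $\|Bz\|_2$ over the nonzero integer vectors, and call the minimum $\lambda$. Choose the sign of $z^*$ and an index $j$ so that $z_j^*\ge1$. Let $r$ be the power of two with $\lambda<r\le2\lambda$.

Consider the segment $P$ from $0$ to $(1,z^*)$ in $\mathbb R^{m+1}$, and the system

$$t\le1,\qquad t\le2z_j,\qquad -rt\le(Bz)_i\le rt\quad(i=1,\dots,m). \tag{2.1}$$

Cramer's rule gives a bound of polynomial length on $\|z^*\|_\infty$. So a known integer translation moves $P$ into a box $[0,\Delta]^{m+1}$. We take $\Delta$ larger than all coefficients of the translated system and suppress the translation.

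**Proposition 2.1. :** *Each inequality of (2.1) defines a facet of $P$. If $(t,z)\ne0$ satisfies (2.1) and has denominator $D$, then $Dz$ is a nonzero integer vector with $\|B(Dz)\|_2\le2\sqrt m\,D\lambda$.*

*Proof :* The first inequality is tight only at $(1,z^*)$. The others are tight at $0$ and strict at $(1,z^*)$. A solution of (2.1) has $t\ge0$, and $t=0$ forces $z=0$. Hence $t>0$ and $z_j>0$. Finally, $\|Bz\|_2\le\sqrt m\,r\le 2\sqrt m\,\lambda$. ∎

**Theorem 2.2. :** *Suppose that a polynomial algorithm solves (P1) by calls at points of denominator at most $q(n)$. Then $\gamma$-SVP in dimension $m$ is solvable in polynomial time for $\gamma=4\sqrt m\,q(m+1)$.*

*Proof :* Pass to an integer matrix $B$ at the cost of a factor two. Suppose first that $j$ and $r$ are known, and run the algorithm with the objective $t$. Treat each call as follows.

- If the point violates (2.1), return a violated inequality.
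- If it is $0$, accept it.
- Otherwise stop, and output the vector $Dz$ of Proposition 2.1.

All answers given are correct for $P$. So if we never stop, the algorithm outputs $(1,z^*)$. In both cases we obtain a nonzero integer vector $z$ with $\|Bz\|_2\le2\sqrt m\,q(m+1)\lambda$.

There are polynomially many candidates for $(j,r)$. Try each within the time bound of the algorithm, and keep the shortest nonzero vector found. ∎

Theorems 1.2 and 2.2 together give our main result.

**Theorem 2.3. :** *(P1) is solvable in polynomial time with $O(\log n)$ binary places if and only if $n^{O(1)}$-SVP is solvable in deterministic polynomial time.*

The same two theorems show that any smaller order of growth in Corollary 1.3 would improve on block reduction. We next show that an obstacle persists for full-dimensional 0/1 polytopes.

**Theorem 2.4. :** *Suppose that a polynomial algorithm maximizes $\sum_jx_j$ over every full-dimensional 0/1 polytope by calls of denominator at most $q(n)$. Let $\nu$ be a prime, let $N=\lceil3m\log\nu\rceil+3$, and let $A$ be a uniformly random $m\times5N$ matrix modulo $\nu$. Then, in time polynomial in $m$ and $\log\nu$ and with probability at least $1-5\nu^{-m}$, one finds integer vectors $x\ne0$ and $e$ with*

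$$Ax\equiv e\pmod\nu$$

*and with all entries in $[0,q(n)]$. Here $n=O(m^2\log\nu)$.*

*Proof :* Represent the entries of $A$ in $[\nu,2\nu)$, and split its columns into five blocks of size $N$. For each $i$, add to each block $2N+2$ copies of $-\nu$ times the $i$-th unit vector. Call the resulting $m\times n$ matrix $G$. All its columns lie in $T=\{-2\nu,\dots,2\nu\}^m$.

We first show that, with the stated probability, every $t\in T$ is a subset sum of every block. The nonempty subset sums of the last $N-2$ random columns of a block are uniform and pairwise independent modulo $\nu$. There are at least $\nu^{3m}$ of them. By Chebyshev's inequality a given residue vector is missed with probability at most $\nu^{-2m}$, so some residue vector is missed with probability at most $\nu^{-m}$.

If none is missed, take the first two random columns and complete them to a subset whose sum is congruent to $t$. In each row this sum exceeds $t$ by a multiple of $\nu$ between $0$ and $(2N+2)\nu$. The added columns remove the excess.

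Let $P$ be the convex hull of the integer solutions of

$$0\le u\le\mathbf 1,\qquad 0\le Gu\le\mathbf 1. \tag{2.2}$$

We claim that $P$ is full-dimensional and that every inequality of (2.2) defines a facet. Put $\bar G=(G,-I)$, with columns $g_i\in T$, and identify $u$ with $\bar u=(u,Gu)\in\ker\bar G$. Then (2.2) reads $0\le\bar u\le\mathbf 1$. Fix an index $j$ and a value $\delta\in\{0,1\}$. Let $f$ be a linear function that is constant on the 0/1 vectors of $\ker\bar G$ with $\bar u_j=\delta$.

Choose four blocks not containing column $j$, and reserve one of them. Representing $-\delta g_j$ in the reserved block gives one such 0/1 vector. Adding to it shows that $f$ vanishes on every 0/1 vector of $\ker\bar G$ that avoids $j$ and the reserved block.

In each of the other three blocks fix a representation of every $t\in T$, the empty one for $t=0$. Let $\psi_1(t),\psi_2(t),\psi_3(t)$ be the values of $f$ on these representations. Then

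$$\psi_1(t_1)+\psi_2(t_2)+\psi_3(t_3)=0\quad\text{whenever } t_1,t_2,t_3\in T,\ t_1+t_2+t_3=0 .$$

Taking one argument to be zero shows that the three functions equal a single odd function. That function is additive within $T$, so it is $t\mapsto\mu t$ for a row vector $\mu$.

For $i\ne j$ outside the reserved block, represent $-g_i$ in one of the three blocks that does not contain $i$. This gives $f_i=\mu g_i$. Reserving another of the four blocks yields the same $\mu$, because the columns of a block span $\mathbb R^m$. Thus $f$ is a multiple of $\bar u_j$ on $\ker\bar G$. Since both values of $\delta$ occur, the claim follows.

Now answer calls as in Theorem 2.2, with (2.2) in place of (2.1). Either a call or the output is a nonzero solution $u$ of (2.2) with denominator $D\le q(n)$. Its part on the columns of $A$ is nonzero, because the other columns are nonpositive and nonzero while $Gu\ge0$. Let $x$ be $D$ times that part, and let $e=DGu$. ∎

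**Remark 2.5. :** If $q$ is a polynomial and $\nu$ is about a sufficiently large power of $m$, this is the short integer solution problem. Solving it is as hard, under randomized reductions, as finding short independent vectors within a polynomial factor in every lattice [1], [21].

## 3. PSEUDO-POLYNOMIAL FACET IDENTIFICATION.

We now consider a class of polytopes named by strings. A name specifies $n$ and $\Delta$, and has length at least $n$. Algorithms may read the name and need only work on names in the class. Facet identification is *pseudo-polynomial* if its running time is polynomial in the lengths of the name and of $y$, and in the denominator $D$ itself.

**Theorem 3.1. :** *Suppose that a class has pseudo-polynomial facet identification.*

*(i) Then (P1) is solvable on the class in time $2^{O(\sqrt{n\log2n})}$ times a polynomial in the input length.*

*(ii) Both answers to the question whether the optimum reaches a given value have polynomial certificates. So this question is not NP-hard unless NP = coNP.*

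*For (ii) it suffices that facet identification be polynomial on the grid $2n^3$.*

*Proof :* For (i), use block reduction with $b=\lceil\sqrt{n\log2n}\,\rceil+1$ in Theorem 1.2. The time for one reduction and the denominator $q$ are then both $2^{O(\sqrt{n\log2n})}$, up to polynomial factors.

For (ii), take $\gamma=1$ and $q=2n^3$, and let the certificate list the outcomes of Step 2. These exist by Lemma 1.1 and have polynomial length. The verifier runs the algorithm and checks (a) or (b) directly. It insists on (a) once the volume is at most $\varepsilon$. The proof of Theorem 1.2 uses nothing else about these outcomes. So every accepted run ends with the true optimum, or with a correct report that $P$ is empty. ∎

**Remark 3.2. :** Karp and Papadimitriou [18] showed that the facets of an NP-hard problem are intractable unless NP = coNP. Part (ii) locates the difficulty at points of denominator $O(n^3)$, even when the problem is only weakly NP-hard.

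Pseudo-polynomial *optimization* has no such consequence, as the knapsack problem shows. Indeed, $(\frac12,\dots,\frac12)$ lies in the integer hull of $\{x\in[0,1]^n\mid ax\le\frac12\sum_ja_j\}$ exactly when the numbers $a_j$ can be split into two parts of equal sum.

The exponent in (i) has a matching lattice problem. Put $\Gamma=2^{\sqrt{m\log m}}$. Call $B$ *unique* if every integer vector $z$ with $\|Bz\|_2\le\Gamma\lambda$ is a multiple of $z^*$. Block reduction with $b$ a large constant times $\sqrt{m\log m}$ finds $z^*$ for such a matrix in time $\Gamma^{O(1)}$ times a polynomial.

**Theorem 3.3. :** *There is a class with pseudo-polynomial facet identification for which finding $z^*$ for a unique $B$ reduces to polynomially many instances of (P1), each with $m+1$ variables and a unit vector as objective.*

*Proof :* Take the segments of Section 2 with unique $B$, named by $(B,j,r)$. The reduction tries all pairs $(j,r)$, as in Theorem 2.2.

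To identify a facet at $y=(t,z)$, first check (2.1) and whether $y=0$. If neither test settles the matter, we compute $z^*$ as follows.

- If $2\sqrt m\,D\le\Gamma$, then $Dz$ is a nonzero multiple of $z^*$ by Proposition 2.1. The vector $z^*$ is primitive and has $z_j^*>0$, so it can be read off.
- If $2\sqrt m\,D>\Gamma$, block reduction finds $z^*$ in time polynomial in $D$ and the length of $B$.

We have $0<t\le1$. So either $y\in P$, or $y$ violates one of the valid equations $z_i=tz_i^*$. ∎

Thus replacing the exponent in (i) by $o(\sqrt{n\log n})$ would give time $\Gamma^{o(1)}$, times a polynomial, for this lattice problem.

## 4. A LOWER BOUND ON THE NUMBER OF CALLS.

Here we use no complexity assumption. The difficulty is that a resisting routine must give little information while returning only facets. It will do so by creating the vertices of each facet when that facet is needed.

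**Theorem 4.1. :** *There is a constant $\alpha>0$ with the following property for all $n\ge2$ and $q\ge1$. An algorithm that solves (P1) for all full-dimensional 0/1 polytopes and 0/1 objectives, by calls of denominator at most $q$, makes at least $n^{-2}2^{\alpha n/q}-n$ calls in the worst case.*

*Proof :* Put $k=2\lfloor n/(2^{26}q)\rfloor$, so that $qk\le2^{-25}n$. We may assume that $k$ exceeds any given constant, since otherwise the bound is trivial for small $\alpha$. Identify 0/1 vectors with subsets of $V=\{1,\dots,n\}$. Let the objective be the indicator of a set $H$ of $\lfloor n/2\rfloor$ elements, and suppose that $t$ calls always suffice.

We build a set $S$ consisting of $0$ and of sets of size $k+2$. A *bundle* $(F,X,X')$ consists of a *core* $F$ of size $k$ and two pairs $X,X'$ disjoint from $F$. It contributes the points $F\cup X$ and $F\cup X'$ to $S$.

To *install* a family $\mathcal X$ of pairs, fix $X_0\in\mathcal X$. For each $X\in\mathcal X$ add a bundle $(F,X_0,X)$ whose core is a disjoint union of members of $\mathcal X$. The linear span of the new points contains all differences $X-X_0$. Modulo these differences, each new point equals $(k/2+1)X_0$. Hence the span contains $\mathcal X$. If $\mathcal X$ includes all pairs from a set of at least three elements, the span contains the unit vectors of that set.

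*Start.* For each $i$, install the family of all pairs in $V\setminus\{i\}$. Draw each core uniformly from the elements outside $\{i\}\cup X_0\cup X$. From now on $\operatorname{conv}S$ is full-dimensional, and the inequalities

$$x_i\ge0\quad(i\in V),\qquad \textstyle\sum_ix_i\le k+2 \tag{4.1}$$

define facets.

*Answering a call at $y$.* A repeated call gets its old answer. If $y$ violates (4.1), return a violated inequality. If $y\in\operatorname{conv}S$, accept. Otherwise a *round* takes place. In that case $y$ is not in the cone generated by $S$, and its support has at most $q(k+2)$ elements.

Let $W$ be this support. While some bundle not contained in $W$ has $|F\cap W|>k/4$, add all its elements to $W$. When this ends, call the bundles not contained in $W$ *outer*. We shall maintain the following condition.

**(G1)** The cores of any $16q$ bundles cover at least $14qk$ elements.

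Adding $16q$ bundles would give $|W|\le q(k+2)+16q(3k/4+4)<14qk$, contrary to (G1). So fewer are added, and $|W|<14qk$.

Let $S_W$ be the set of points of $S$ contained in $W$. There is a rational vector $a$, supported on $W$, such that

- $\|a\|_\infty=1$ and $ay>0$;
- $ax\le0$ for all $x\in S_W$;
- the hyperplane $\{x\in\mathbb R^W\mid ax=0\}$ is spanned by points of $S_W$ and unit vectors.

To find $a$, extend a basis chosen from $S_W$ to a basis of $\mathbb R^W$ by unit vectors. If $y$ has a nonzero coordinate on one of these unit vectors, take that coordinate function with the appropriate sign. Otherwise take a violated facet of the cone of $S_W$ within its span, and extend it by zero on the added unit vectors.

Choose a set $Z$ of three elements outside $W$. Let $I$ be a uniformly random subset of $V\setminus(W\cup Z)$ of size $\lfloor n/16\rfloor$. Put $Y=W\cup Z\cup I$ and $J=V\setminus Y$, so that $|Y|\le n/8$. Return a primitive integer multiple of

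$$fx\le0,\qquad f=a+\chi_I-\chi_J, \tag{4.2}$$

which $y$ violates. Then install the family of all pairs $X$ with $fX=0$. Draw each core by taking $k/2$ uniform elements of $I$ and $k/2$ uniform elements of $J$, avoiding $X_0\cup X$.

*The answers are facets.* Let $\mathcal L$ be the span of the points of $S$ with $fx=0$. It contains the installed pairs. Since $f$ vanishes on $Z$, it also contains every unit vector on which $f$ vanishes. Hence it contains $\{x\in\mathbb R^W\mid ax=0\}$.

Modulo $\mathcal L$, the space $\mathbb R^W$ is therefore spanned by one unit vector $e_i$ with $|a_i|=1$. The installed pairs make $e_i$ and all unit vectors of $I\cup J$ equal up to sign. So $\dim\mathcal L=n-1$, and (4.2) defines a facet as long as it is valid.

*The answers stay valid.* We have $f\le1$ on $Y$ and $f=-1$ elsewhere. So (4.2) holds for every $(k+2)$-set with at most $k/2+1$ elements in $Y$. It also holds on $S_W$ and on the points installed in its own round. We maintain three further conditions.

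**(G2)** For each round, every bundle that is outer in that round or is created in a later one has $|F\cap Y|<k/2$.

**(G3)** For each round, $|I\cap Y'|\le|I|/4$ for the set $Y'$ of every earlier round.

**(G4)** No core is contained in $H$.

By (G2), all answers remain valid as $S$ grows. After at most $t$ calls, draw a uniformly random $(k+2)$-subset $x^\circ$ of $H$. We require:

**(G5)** $|x^\circ\cap Y|\le k/2+1$ for every round.

If all five conditions hold, every answer is correct both for $\operatorname{conv}S$ and for $\operatorname{conv}(S\cup\{x^\circ\})$. By (G4) the first polytope has optimum at most $k+1$, while the second has optimum $k+2$. The algorithm therefore fails on one of them.

*The conditions can be met.* Stop the process at the first violation. It creates at most $M=n^3+n^2t$ bundles. Each element of a core is drawn uniformly from at least $n/20$ elements.

For (G1), fix $16q$ positions in the order of creation, and reveal the elements of those cores one at a time. Each repeats an earlier one with conditional probability at most $320qk/n<2^{-16}$. So more than $2qk$ repeats occur with probability at most $2^{16qk}2^{-32qk}$. Hence (G1) fails with probability at most $(M2^{-k})^{16q}$.

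The other conditions consist of at most $4M^2$ events. Each fails with conditional probability $2^{-\Omega(k)}$, by Hoeffding's bound for sampling without replacement [16] and the following estimates.

- For an outer bundle, $|F\cap Y|\le k/4+3+|F\cap I|$, and the last term has mean at most $k/15$.
- For a bundle created later, (G3) shows that $|F\cap Y|$ has mean at most $k/4$.
- In (G3), the mean is at most $2|I|/15$.
- In (G4), at least $k/2$ elements are drawn from a set in which $H$ has density at most $0.6$.
- In (G5), $Y$ has density at most $0.3$ in $H$.

So there is a constant $\alpha'>0$ such that all conditions hold with positive probability whenever $M\le2^{\alpha'k}$. Consequently $n^3+n^2t>2^{\alpha'k}$. Since $k\ge2^{-26}n/q$, the theorem follows. ∎

## 5. AN UPPER BOUND ON THE NUMBER OF CALLS.

In this section $L=\log2n$, and $C$ denotes absolute constants. Let $g$ be a standard Gaussian vector. For a compact convex set $K$ put $h_K(g)=\max_{x\in K}gx$ and $\ell(K)=\mathbb E\,h_{K-K}(g)$. By Jensen's inequality, $\ell$ does not increase under orthogonal projection. We quote five facts, for dimensions $k,d\le n$.

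**(F1)** (Reis and Rothvoss [25], Theorem 3.) If a convex body $K\subset\mathbb R^k$ misses $\frac1q\mathbb Z^k$, there is an orthogonal projection $\pi$ of some rank $d\ge1$ such that $\pi\mathbb Z^k$ is a lattice and $\operatorname{vol}_d(\pi K)^{1/d}\le CL^3\det(\pi\mathbb Z^k)^{1/d}/q$.

**(F2)** (The reverse Urysohn inequality of Figiel, Tomczak-Jaegermann and Pisier, with the Rogers–Shephard inequality; see [3].) Every convex body $K\subset\mathbb R^d$ has a volume-preserving linear image $K'$ with $\ell(K')\le CdL\operatorname{vol}(K)^{1/d}$.

**(F3)** (Sudakov; see [3].) The set $K-K$ can be covered by $\exp(C\ell(K)^2/s^2)$ balls of radius $s$.

**(F4)** (Regev and Stephens-Davidowitz [24].) If all sublattices of a lattice in $\mathbb R^d$ have determinant at least $1$, then at most $\frac32\exp(CL^2s^2)$ of its vectors have length at most $s$.

**(F5)** (Haussler and Welzl [15].) For a probability measure on $\mathbb R^{d+1}$ and $0<\varepsilon<1$, some set of at most $Cd/\varepsilon^2$ points of its support meets every open halfspace of measure at least $\varepsilon$.

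**Lemma 5.1. :** *Suppose that a finite system of linear inequalities in $\mathbb R^n$ has a bounded solution set and no solution in $\frac1q\mathbb Z^n$. Then some subsystem of at most $Cn^3\exp(CnL^5/q)$ inequalities has no integer solution.*

*Proof :* We prove by induction on the dimension $k\le n$ that $Cn^2(k+1)e^{\eta k}$ inequalities suffice, where $\eta=CL^5/q$. Let $Q$ be the solution set. If $Q$ is empty, which includes the case $k=0$, Helly's theorem applies. Assume that $Q\ne\emptyset$.

*Choosing a projection.* A small neighbourhood of $Q$ still misses the grid. By (F1) and (F2), there is a linear map $\pi$ onto some $\mathbb R^d$, $d\ge1$, such that $\Lambda=\pi\mathbb Z^k$ is a lattice and

$$\ell(\pi Q)\le\kappa d\,(\det\Lambda)^{1/d},\qquad\kappa=CL^4/q. \tag{5.1}$$

Among all such maps choose one with $d$ least, and scale it so that $\det\Lambda=1$.

Let $\Lambda'$ be a primitive sublattice of rank $j$, where $0<j<d$. Projecting along $\Lambda'$ gives a lattice of determinant $1/\det\Lambda'$, and (5.1) must fail for it. Hence $\kappa d>\kappa(d-j)(\det\Lambda')^{-1/(d-j)}$, that is,

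$$\det\Lambda'>(1-j/d)^{d-j}\ge e^{-j}.$$

So (F4) applies to $e\Lambda$, and the nonzero vectors of $\Lambda$ have length at least $1/e$.

*Confining the projection by few inequalities.* Put $K=\pi Q$, $K_0=K-K$ and $\ell=\kappa d$. Fix $v_0\in K$ and $s>0$, and let $K_s$ be the set of points within distance $s$ of $v_0+K_0$.

If $v\notin K_s$, there is a unit vector $u$ with $u(v-v_0)>h_{K_0}(u)+s$. Put $\theta=(2\ell/s)u$. By Markov's inequality and symmetry, the set

$$\Omega=\{g\mid h_{K_0}(g)\le2\ell,\ g(v-v_0)\ge0\}$$

has Gaussian measure at least $1/4$. For $g\in\Omega$ we have

$$(g+\theta)(v-v_0)>h_{K_0}(\theta)+2\ell\ge h_{K_0}(g+\theta),$$

and therefore $(g+\theta)v>h_K(g+\theta)$.

By the Cauchy–Schwarz inequality, the Gaussian measure of $\Omega+\theta$ is at least $e^{-\|\theta\|_2^2}$ times the square of that of $\Omega$. Thus $gv>h_K(g)$ holds with probability at least $\frac1{16}e^{-4\ell^2/s^2}$. This event is an open halfspace condition on the vector $(g,h_K(g))$.

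By (F5), some $Cd\,e^{8\ell^2/s^2}$ inequalities of the form $g\,\pi x\le h_K(g)$ together imply $\pi x\in K_s$. Each is valid for $Q$. So, by linear programming duality, each follows from at most $k$ inequalities of the system.

*Counting the remaining fibres.* If $\ell<1/20$, take $s=\ell$. Every $x\in K_0$ satisfies $0.79\,\|x\|_2\le\mathbb E|gx|\le\ell$. So $K_s$ has diameter less than $6\ell<1/e$ and contains at most one point of $\Lambda$.

If $\ell\ge1/20$, take $s^2=\ell/L$. By (F3), $K_s$ is covered by $e^{C\ell L}$ balls of radius $2s$. By (F4), each contains at most $\frac32e^{C\ell L}$ points of $\Lambda$. The factor $\frac32$ can be absorbed in the exponent, because $\ell L\ge1/20$.

In both cases, at most $Cn^2e^{\eta d}$ inequalities of the system confine $\pi x$, for integer $x$, to at most $e^{\eta d}$ values.

*Induction.* The integer points of one fibre of $\pi$ have the form $x^0+Uz$ with $z\in\mathbb Z^{k-d}$, where $x^0$ and $U$ are integer. In the variables $z$, the system has a bounded solution set and no solution in $\frac1q\mathbb Z^{k-d}$. Applying the induction hypothesis to each fibre, we use in all at most

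$$Cn^2e^{\eta d}+e^{\eta d}\,Cn^2(k-d+1)e^{\eta(k-d)}\le Cn^2(k+1)e^{\eta k}$$

inequalities. ∎

**Theorem 5.2. :** *For every $q\ge1$, (P1) can be solved on the grid $q$ with $O(n^4\log(\Delta+1))\,2^{O(n\log^5(2n)/q)}$ calls. No bound on the running time is claimed.*

*Proof :* Let $h$ be the bound of Lemma 5.1. Maintain a set $U$ of candidates, initially $\{0,\dots,\Delta\}^n$.

While $U\ne\emptyset$, form a system as follows. For every $U'\subseteq U$ with $|U\setminus U'|<|U|/h$, include a finite linear description of $\operatorname{conv}U'$. Any $h$ or fewer inequalities of this system have a common solution in $U$. So, by Lemma 5.1, the whole system has a solution $y\in\frac1q\mathbb Z^n$.

Every closed halfspace containing $y$ contains at least $|U|/h$ candidates. Otherwise $y$ would lie in the convex hull of the candidates outside it.

Call the routine at $y$. If it returns $fx\le f_0$, discard the candidates with $fx\ge fy$. If it accepts, discard those with $cx\le cy$. After at most $1+hn\ln(\Delta+1)$ calls no candidate remains.

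The vertex $x^*$ can be discarded only by a call at $y=x^*$. Hence it is the accepted point with the largest value of $c$. If no point was accepted, $P$ is empty. ∎

Theorems 4.1 and 5.2 give the answer when only calls are counted.

**Corollary 5.3. :** *A number of calls polynomial in $n$ and $\log(\Delta+1)$ is achievable with $\log n+4\log\log n+O(1)$ binary places. It is not achievable with fewer than $\log n-\log\log n-O(1)$ places, even for full-dimensional 0/1 polytopes.*

**Remark 5.4. :** Recent sharpenings of (F1), see [20], lower the exponent 5. We have not removed the logarithms, and Theorem 5.2 says nothing new when $q\le\log^5n$. We also do not know whether Theorem 4.1 extends to randomized algorithms, or whether lattice reduction can be avoided for independence systems.
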